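\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tail}{\overline{\Phi}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Certifying the Best Action from Gaussian Thompson Sampling Logs: Action Counts Attain the Optimal Small-gap Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{molitor} shows that, under a variance condition implied by strict overlap, the best of \(m\) policies can be certified from \(O((\log m+\log\log(1/\Delta))/\Delta^2)\) logged observations, where \(\Delta\) is its lead over the runner-up. We determine what replaces this bound when the logs come from Thompson sampling. We consider \(m\) constant-action policies, rewards in \([0,1]\) with time-invariant means, and context-free Gaussian Thompson sampling with working variance \(1/4\). For error level \(\alpha\le\min\{0.05,1/m\}\) and gaps \(\Delta\lesssim1/\sqrt{\log(1/\alpha)}\), we characterize, up to absolute constants, the sample sizes at which \(90\%\) power is attainable. They are \(4^j\alpha_j^{-1}\log(1/\alpha_j)\) at gap \(2^{-j}\), subject to \(\sum_j\alpha_j\le\alpha\). In particular, the rate \(\Delta^{-2}\log(1/\Delta)(\log\log(1/\Delta))^p\) is attainable if and only if \(p>2\). The lower bound applies to analysts who see the entire log. The matching procedure sees only how often each action was played, and uses neither rewards nor propensities. It rests on a finite-sample inequality showing that the share of rounds given to an action behaves like a \(p\)-value for that action's optimality.
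\end{abstract}

\section{Introduction}

Consider a platform that uses a bandit algorithm to choose among several interventions. An analyst receives the resulting log and must eventually announce which intervention is best, with a controlled probability of error. The two parties want different things from the data. The analyst needs observations on the inferior interventions in order to rule them out, while the algorithm is designed to stop assigning them.

\citet{molitor} gives a framework for the analyst's problem. It builds a confidence sequence (CS) for each of \(m\) policy values, following \citet{waudby}, and stops when one interval lies above all the others. The procedure is valid under very general logging. Its sample-complexity bound,
\begin{equation}
O\!\left(\frac{\log m+\log\log(1/\Delta_{\min})}{\Delta_{\min}^2}\right),
\label{eq:source}
\end{equation}
where \(\Delta_{\min}\) is the smallest suboptimality gap, requires a variance process to grow linearly. This holds when propensities are bounded away from zero, but a logger with that property has linear regret. It is therefore natural to ask how much of \eqref{eq:source} survives when the logger actually learns.

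We answer this question for a Gaussian form of Thompson sampling \citep{thompson}. We take each policy to assign a single action, as in the application in \citet{molitor}. The logarithmic costs of inference then turn into multiplicative factors. The usual \(\log(1/\alpha)\) becomes roughly \(1/\alpha\), and \(\log\log(1/\Delta_{\min})\) becomes roughly \(\log(1/\Delta_{\min})\). No procedure avoids either change. The term \(\log m\) becomes a factor \(m\) for rules that compare Bonferroni-corrected CSs, but this cost can be avoided.

The procedure that attains the optimal rates does not estimate any policy value. It waits until every action but one has received a sufficiently small share of the rounds, and then selects the remaining action.

\subsection{Contributions}

We prove three main results for the logger and reward model of Section~\ref{sec:setup}.

\begin{enumerate}
\item \emph{Action shares act as \(p\)-values.} For \(u\le1/m\), the probability that a given optimal action has share at most \(u\), while another action holds a majority, is \(O(u)\). The bound is uniform over sample sizes and environments, including those with ties (Theorem~\ref{thm:share}).

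\item \emph{Counts suffice for identification.} Given \(\alpha\le0.05\) and a budget \(\sum_j\alpha_j\le\alpha\), a rule based on action counts is valid at level \(\alpha\). If \(m\le1/\alpha\), it has \(90\%\) power at gap \(2^{-j}\) after \(O(4^j\alpha_j^{-1}\log(1/\alpha_j))\) rounds (Theorem~\ref{thm:upper}).

\item \emph{No rule does better at small gaps.} Every valid rule obeys a matching lower bound for some such budget, simultaneously for all \(j\ge2\) with \(4^j\ge\log(1/\alpha)\) (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related work}

\paragraph{Regret and identification.}
The conflict between these objectives is well known. \citet{bubeck} show that logarithmic regret permits only polynomial decay of identification error. \citet{russo} explains why Thompson sampling identifies the best arm slowly, and \citet{degenne} design algorithms that interpolate between the two goals. That a logarithmic-regret logger forces some polynomial dependence on \(1/\alpha\) follows from the change of measure of \citet{lai}, and we do not claim this as new. Our contribution is the exact order, jointly in the error level and the gap, and its attainment without reward data.

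\paragraph{The behavior of action counts.}
\citet{fan} show that optimized bandit algorithms have Cauchy-type regret tails, on a logarithmic scale and at fixed instances. \citet{kalvit} show that Thompson sampling can split rounds very unevenly between tied arms. For two arms that always pay one, they obtain a uniform limiting share under Beta--Bernoulli sampling. Certification needs a finite-sample upper bound that holds uniformly over instances, which Theorem~\ref{thm:share} provides. \citet{guo} estimate rewards from the actions of elimination and UCB algorithms, and so anticipate the idea of drawing inferences from actions alone.

\paragraph{Sequential testing.}
Dividing the error probability among gap scales goes back to \citet{farrell}; see also \citet{jamieson} and \citet{chen}. Our upper and lower bounds both use the method of mixtures \citep{robbins}. The comparison of waiting times with geometric variables is due to \citet{agrawal}. We are led to a harmonic mean of \(p\)-values, which under arbitrary dependence needs a logarithmic correction \citep{vovk}. Lemma~\ref{lem:sum} removes that correction in our setting. It can be viewed as a discrete inequality version of the identity of \citet{dufresne} for integrated geometric Brownian motion.

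\section{Setup and background}
\label{sec:setup}

Throughout, \(c\) and \(C\) denote positive absolute constants that may change from line to line. Subscripted constants are fixed.

\subsection{Policies and environments}

There are \(m\ge2\) actions, and \(\Pi=\{\pi_1,\dots,\pi_m\}\), where \(\pi_a\) always assigns action \(a\). Let \(\mathcal H_t\) denote the data through round \(t\). An \emph{environment} specifies the law of the reward \(R_t\in[0,1]\) given \(\mathcal H_{t-1}\) and the action \(A_t\). As in \citet{molitor}, policy values are time-invariant:
\[
\EE[R_t\mid\mathcal H_{t-1},A_t=a]=\nu(\pi_a).
\]
The rewards need not be independent or identically distributed. Contexts may be recorded, but the logger does not use them. We write \(\Pi^\star\) for the set of optimal policies. When \(\Pi^\star=\{\pi^\star\}\), we put \(\Delta_{\min}:=\nu(\pi^\star)-\max_{\pi\ne\pi^\star}\nu(\pi)\).

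\subsection{The logging policy}

Let \(N_a(t)\) be the number of plays of action \(a\) through round \(t\), and let \(\widehat\nu_a(t)\) be their average reward. The logger plays each action once. In each later round it draws the indices
\begin{equation}
\theta_t(a):=\widehat\nu_a(t-1)+\frac{Z_t(a)}{2\sqrt{N_a(t-1)}},
\label{eq:ts}
\end{equation}
using fresh independent standard normal variables \(Z_t(a)\), and plays the action with the largest index. This is Thompson sampling with flat priors and a Gaussian working model of variance \(1/4\), the largest variance that a reward in \([0,1]\) can have. All propensities are positive after round \(m\).

\subsection{Identification rules and their sample complexity}

A \emph{rule} consists of a stopping time \(\tau\) and a selection \(\widehat\pi\) made at that time. It may use the whole log, including propensities, and independent randomization. It is \emph{valid at level \(\alpha\)} if, in every environment,
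\[
\PP\bigl(\tau<\infty,\ \Pi^\star\ne\{\widehat\pi\}\bigr)\le\alpha .
\]
This corresponds to the guarantee \(\PP(\Pi^\star\subseteq S_t\ \forall t)\ge1-\alpha\) of \citet{molitor}. Candidate sets \(S_t\) with that guarantee give a valid rule by stopping at the first singleton. Conversely, a valid rule gives such sets by taking \(S_t=\Pi\) before \(\tau\) and \(S_t=\{\widehat\pi\}\) from then on.

We measure a rule by the sample size at which it reaches \(90\%\) power. For \(j\ge1\), define
\[
T_j:=\inf\bigl\{t\in\mathbb N:\PP(\tau\le t,\ \widehat\pi=\pi^\star)\ge0.9\text{ in every environment with }\Delta_{\min}\ge2^{-j}\bigr\}.
\]
The rule is not told the gap. Our goal is to describe which sequences \((T_j)\) a valid rule can have.

\section{Optimal policy identification from Thompson sampling logs}

\subsection{Action shares as evidence}

Our first result bounds the probability that the logger neglects an optimal action.

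\begin{theorem}[Share inequality]
\label{thm:share}
There is an absolute constant \(C_0\) such that, under the logger \eqref{eq:ts}, for every environment, every \(\pi_a\in\Pi^\star\), every \(t\ge m\) and every \(0<u\le1/m\),
\[
\PP\!\left(\frac{N_a(t)}t\le u\ \text{ and }\ \max_{a'}\frac{N_{a'}(t)}t\ge\frac12\right)\le C_0u .
\]
If \(u\le1/m^2\), then also \(\PP(N_a(t)/t\le u)\le C_0u\).
\end{theorem}

The proof is in Appendix~\ref{app:share}. The intuition is as follows. After \(k\) plays of an optimal action, let \(p_k\) be the probability that its index exceeds its true value. Then \(p_k\) behaves like a \(p\)-value, and the wait for the next play is at most about \(1/p_k\). The action's share after \(n\) plays is therefore at least about the harmonic mean of \(p_1,\dots,p_n\). The work lies in showing that this harmonic mean is again a \(p\)-value up to a constant factor.

\subsection{Stopping time and sample complexity}

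Fix a budget \((\alpha_j)_{j\ge1}\) of nonnegative numbers with \(\sum_j\alpha_j\le\alpha\). For each \(j\) with \(\alpha_j>0\), set
\[
u_j:=\min\left\{\frac{\alpha_j}{2C_0},\frac1{2m}\right\},
\qquad
t_j:=\left\lceil C_1\,\frac{4^j\log(1/u_j)}{u_j}\right\rceil ,
\]
where \(C_1\) is a sufficiently large absolute constant. The \emph{count rule} stops at the earliest checkpoint \(t_j\) at which every action but one satisfies \(N_a(t_j)\le u_jt_j\). It selects the policy that plays the remaining action.

\begin{theorem}[Identification from counts]
\label{thm:upper}
Let \(\alpha\le0.05\). Under the logger \eqref{eq:ts}, the count rule is valid at level \(\alpha\), and for every \(j\) with \(\alpha_j>0\),
\[
T_j\le C\,4^j\left(\frac{\log(1/\alpha_j)}{\alpha_j}+m\log m\right).
\]
If \(m\le1/\alpha\), the term \(m\log m\) can be omitted.
\end{theorem}

Appendix~\ref{app:upper} gives the proof. At gap \(2^{-j}\), each inferior action is played only about \(4^j\log(t/4^j)\) times by round \(t\), so its share is below \(u_j\) at time \(t_j\). The budget need not be divided among the policies, because an error requires one of at most two prespecified optimal actions to be neglected.

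\subsection{A matching lower bound}

\begin{theorem}[Lower bound]
\label{thm:lower}
Let \(\alpha\le0.05\), and consider any rule that is valid at level \(\alpha\) under the logger \eqref{eq:ts}. Let \(\mathcal J:=\{j\ge2:4^j\ge\log(1/\alpha)\}\). There are positive numbers \((\alpha_j)_{j\in\mathcal J}\) with \(\sum_j\alpha_j\le\alpha\) such that
\[
T_j\ge c\,4^j\,\frac{\log(1/\alpha_j)}{\alpha_j}\qquad\text{for all }j\in\mathcal J .
\]
\end{theorem}

We outline the argument here and prove it in Appendix~\ref{app:lower}. Take an environment in which two actions are tied. Let \(\alpha_j\) be, roughly, the probability that the rule stops there with an empirical gap near \(2^{-j}\). These events overlap only boundedly, which gives the budget constraint. To have power at that scale, the rule must wait for a \(z\)-score \(b\) satisfying \(be^{-b^2/2}\lesssim\alpha_j\). Near that \(z\)-score, the logger plays the inferior action about once in \(be^{b^2/2}\) rounds, and about \(4^j\) such plays are needed. The total wait is of order \(4^jb^2/\alpha_j\).

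Combining the two bounds gives the following description of the optimal rates.

\begin{corollary}
\label{cor:main}
Let \(\alpha\le0.05\), and suppose the logger is \eqref{eq:ts}.
\begin{enumerate}
\item[(a)] If \(m\le1/\alpha\), then for every valid rule there is a count rule, valid at the same level, with \(T_j^{\mathrm{count}}\le CT_j\) for all \(j\in\mathcal J\).
\item[(b)] Fix \(m\) and \(\alpha\). A valid rule with \(T_j=O(4^j\,j\log^pj)\) exists if and only if \(p>2\). Equivalently, the sample complexity
\[
O\!\left(\frac{\log(1/\Delta_{\min})\,\bigl(\log\log(1/\Delta_{\min})\bigr)^p}{\Delta_{\min}^2}\right)
\qquad\text{as }\Delta_{\min}\downarrow0
\]
is attainable at \(90\%\) power if and only if \(p>2\).
\item[(c)] Take any \((1-\alpha/m)\)-CS for each policy value, and stop when one lower bound exceeds all other upper bounds. This rule obeys Theorem~\ref{thm:lower} with \(\alpha\) replaced by \(2\alpha/m\). If \(m\le1/\alpha\), some level-\(\alpha\) count rule has \(T_j^{\mathrm{count}}\le CT_j/m\) for all \(j\ge2\) with \(4^j\ge\log(m/\alpha)\).
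\end{enumerate}
\end{corollary}

Part (a) says that, at small gaps, access to rewards and propensities improves the worst-case sample size by at most a constant factor. Part (b) shows that the variance condition behind \eqref{eq:source} cannot simply be dropped: on these logs, no procedure attains \eqref{eq:source} uniformly over environments. Part (c) applies to the stopping rule of \citet{molitor} however its CSs are improved.

\section{Other low-regret logging policies}

A weaker share inequality follows from a regret guarantee alone. It covers deterministic loggers, to which importance weighting does not apply. Write \(\Delta_a\) for the suboptimality gap of action \(a\).

\begin{proposition}
\label{prop:general}
Let \(\kappa\ge1\). Suppose a logger satisfies \(\EE N_a(t)\le\kappa\log(et)/\Delta_a^2\) for all \(t\) and every suboptimal \(a\), in every environment with i.i.d.\ Bernoulli rewards for each action. In any such environment, if \(\pi_a\) is optimal and \(\nu(\pi_a)\in[1/4,3/4]\), then
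\[
\PP\bigl(N_a(t)/t\le u\bigr)\le C\kappa m\,u\log^2(et)\qquad\text{for }1/t\le u\le1/2 .
\]
\end{proposition}

For example, UCB1 satisfies \(\EE N_a(t)\le8\Delta_a^{-2}\log t+1+\pi^2/3\) \citep[proof of Theorem 1]{auer}, so the proposition applies with \(\kappa=8\). The proof is in Appendix~\ref{app:general}. We do not claim that counts are optimal for these loggers.

\section{Broader impacts and limitations}

For a platform, the results quantify the value of reserving some traffic for exploration. Without such a reserve, the sample size needed for certification at small gaps grows at least in proportion to \(1/\alpha\). For an analyst, they show that certification is possible even when outcomes are confidential and only assignments are shared.

The results have several restrictions. The count rule relies on knowing which algorithm produced the log, and it need not be valid for a greedier one. The sharp rates concern the logger \eqref{eq:ts} and constant-action policies. We have not established them for contextual loggers, other priors or other working variances. Sample size is measured at \(90\%\) power, whereas \eqref{eq:source} is stated with probability \(1-\alpha\). The lower bound covers only the scales in \(\mathcal J\). Finally, the absolute constants from our proofs are far too conservative for direct use.

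\section{Summary}

For constant-action policies logged by the Thompson sampler \eqref{eq:ts}, with \(\alpha\le\min\{0.05,1/m\}\), the attainable sample sizes at small gaps \(2^{-j}\) are of order \(4^j\alpha_j^{-1}\log(1/\alpha_j)\), where \(\sum_j\alpha_j\le\alpha\). Up to constants, every such sequence is attained by a rule that only counts actions, and no valid rule improves on this family.

\appendix

\section{Proof of Theorem~\ref{thm:share}}
\label{app:share}

\subsection{Notation and standard bounds}

In Appendices~\ref{app:share}--\ref{app:lower} we replace each reward \(R\) by \(2R-1\). Rewards then lie in \([-1,1]\), action \(a\) has mean \(\mu_a=2\nu(\pi_a)-1\), gaps are doubled, and the index after \(k\) plays has variance \(1/k\). Let \(\F_t\) contain the data and indices through round \(t\). The normal tail \(\tail\) satisfies \(\tail(z)\le e^{-z^2/2}\) for \(z\ge0\), and
\begin{equation}
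\frac{c\,e^{-z^2/2}}z\le\tail(z)\le\frac{e^{-z^2/2}}z\quad(z\ge1),
\qquad
\sum_{k\ge1}\tail(v\sqrt k)\le\frac1{2v^2}\quad(v>0).
\label{eq:gauss}
\end{equation}
The last bound holds because the sum is at most \(\EE[(Z^+)^2]/v^2\) for a standard normal \(Z\).

Fix an action \(a\). After initialization, while it has \(k\) plays, its propensity is at least \(2^{1-m}\tail(2\sqrt k)\). It is therefore played infinitely often. Let \(D_k\) be \(k\mu_a\) minus the sum of its first \(k\) rewards, and put \(z_k:=D_k/\sqrt k\). Note that \(|z_k|\le2\sqrt k\).

Let \(\G_k\) be the information available just after its \(k\)th reward, with \(\G_0\) trivial. Let \(\G_k^+\) be the information just before its \((k+1)\)th reward, including the indices of that round. Hoeffding's lemma gives \(\EE[e^{\lambda(D_{k+1}-D_k)}\mid\G_k^+]\le e^{\lambda^2/2}\) for all real \(\lambda\). By Ville's inequality, for either fixed sign and all \(\ell,\epsilon>0\),
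\begin{equation}
\PP(\exists k\ge\ell:\pm D_k\ge k\epsilon)\le e^{-\ell\epsilon^2/2}.
\label{eq:ville}
\end{equation}
An index can exceed \(\mu_a+\epsilon\) only if the estimation error or the added noise exceeds \(\epsilon/2\). Hence, for each round \(s>m\),
\begin{equation}
\PP\bigl(N_a(s-1)\ge\ell,\ \theta_s(a)>\mu_a+\epsilon\bigr)\le2e^{-\ell\epsilon^2/8}.
\label{eq:high}
\end{equation}

\subsection{Intermediate lemmas}

\begin{lemma}
\label{lem:sum}
Let \((M_k)\) be a nonnegative \((\G_k)\)-supermartingale with \(M_0=1\). Suppose that
\(\EE[\sqrt{M_{k+1}}\mid\G_k^+]\le(1-\rho)\sqrt{M_k}\) for some \(\rho\in(0,1)\). Let \(W_k\ge0\) be \(\G_k^+\)-measurable, with \(\EE[W_k\mid\G_k]\le1\) and \(\EE[W_k^2\mid\G_k]\le2\). Then, for all \(x>0\),
\[
\PP\Bigl(\sum_{k\ge0}W_kM_k\ge x\Bigr)\le\frac5{\rho x}.
\]
\end{lemma}

\begin{proof}
For \(v>0\), let \(\sigma\) be the first \(k\) with \(M_k\ge v\). Summing the geometric decay after \(\sigma\), and then using optional stopping, gives
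\[
\EE\,\#\{k:M_k\ge v\}
\le\frac1\rho\EE\bigl[\sqrt{M_\sigma/v};\sigma<\infty\bigr]
\le\frac1\rho\EE\bigl[M_\sigma/v;\sigma<\infty\bigr]
\le\frac1{\rho v}.
\]
Fix \(y>0\) and put \(Y_k:=M_k\mathbf 1\{M_k\le y\}\). Then
\[
\EE\sum_kY_k^{3/2}\le\int_0^y\frac32\sqrt v\,\frac{dv}{\rho v}=\frac{3\sqrt y}\rho .
\]
Since \(Y_l\le\sqrt{yM_l}\), we also have
\(\EE[\sum_{l>k}W_lY_l\mid\G_k^+]\le\sqrt{yM_k}\,(1-\rho)/\rho\). Expanding the square,
\[
\EE\Bigl(\sum_kW_kY_k\Bigr)^2
\le\EE\sum_k\Bigl(2Y_k^2+2\sqrt y\,\frac{1-\rho}\rho\,Y_k^{3/2}\Bigr)
\le\frac{2\sqrt y}\rho\,\EE\sum_kY_k^{3/2}\le\frac{6y}{\rho^2}.
\]
By Ville's inequality, \(Y_k=M_k\) for all \(k\) except with probability \(1/y\). The probability in the statement is thus at most \(1/y+6y/(\rho x)^2\). Take \(y=\rho x/2\).
\end{proof}

\begin{lemma}
\label{lem:open}
Fix an action \(a\) and real numbers \(n,b\ge1\). Put \(x:=e^{2b^2}\), and let \(0\le\epsilon\le1/(b\sqrt n)\). Call a round \(s>m\) \emph{open} if \(\max_{a'\ne a}\theta_s(a')\le\mu_a+\epsilon\). Let \(G_k\) be the number of open rounds with \(N_a(s-1)=k\). Then
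\[
\PP\Bigl(\sum_{1\le k\le n}G_k\ge4nx\Bigr)\le\frac Cx .
\]
\end{lemma}

\begin{proof}
While \(a\) has \(k\) plays, its index exceeds \(\mu_a+\epsilon\) with probability \(p_k:=\tail(z_k+\epsilon\sqrt k)\), independently of the other indices. In an open round, this event forces a play of \(a\). Therefore \(\PP(G_k>i\mid\G_k)\le(1-p_k)^i\) for integers \(i\ge0\). It follows that \(W_k:=p_kG_k\), with \(W_0:=0\), satisfies the conditions of Lemma~\ref{lem:sum}.

We first prove a bound for one dyadic block:
\begin{equation}
\PP\Bigl(\sum_{n/2<k\le n}G_k\ge nx\Bigr)\le\frac Cx .
\label{eq:block}
\end{equation}
Within this block, \(p_k\ge\tail(z_k+1/b)\). We split its indices into three groups.

\emph{Indices with \(z_k>3b\).} Here \(D_k\ge3bk/\sqrt n\). By \eqref{eq:ville}, such an index exists with probability at most \(e^{-9b^2/4}\le1/x\).

\emph{Indices with \(z_k<b\).} Here \(p_k\ge\tail(b+1/b)\ge ce^{-b^2}=c/\sqrt x\). By Cauchy--Schwarz, the sum of the corresponding \(G_k\) has second moment at most \(Cn^2x\). It reaches \(nx/2\) with probability at most \(C/x\).

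\emph{Indices with \(b\le z_k\le3b\).} These can exist only if \(\lambda_0:=b/\sqrt n\le2\), which we now assume. Define the supermartingale
\[
M_k:=\frac1{5\lambda_0}\int_{\lambda_0}^{6\lambda_0}e^{\lambda D_k-k\lambda^2/2}\,d\lambda .
\]
With \(\xi:=D_{k+1}-D_k\), we can write
\[
\frac{M_{k+1}}{M_k}=e^{\lambda_0\xi/2}\int e^{(\lambda-\lambda_0/2)\xi-\lambda^2/2}\,Q_k(d\lambda)
\]
for a \(\G_k\)-measurable probability measure \(Q_k\) on \([\lambda_0,6\lambda_0]\). Cauchy--Schwarz gives
\[
\EE\Bigl[\sqrt{M_{k+1}/M_k}\Bigm|\G_k^+\Bigr]^2
\le e^{\lambda_0^2/8}\int e^{-\lambda\lambda_0/2+\lambda_0^2/8}\,Q_k(d\lambda)\le e^{-\lambda_0^2/4}.
\]
Since \(\lambda_0\le2\), Lemma~\ref{lem:sum} applies with \(\rho=\lambda_0^2/16=b^2/(16n)\).

For an index in the present group, the interval \([z_k/\sqrt k,(z_k+1)/\sqrt k]\) lies in \([\lambda_0,6\lambda_0]\). On that interval the integrand defining \(M_k\) is at least \(e^{(z_k^2-1)/2}\). Hence \(M_k\ge ce^{z_k^2/2}/b\), and \eqref{eq:gauss} gives
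\[
1/p_k\le Cb\,e^{z_k^2/2}\le Cb^2M_k .
\]
The sum of these \(G_k\) is thus at most \(Cb^2\sum_kW_kM_k\). By Lemma~\ref{lem:sum}, it reaches \(nx/2\) with probability at most \(Cb^2/(\rho nx)\le C/x\). This proves \eqref{eq:block}.

Finally, apply \eqref{eq:block} with \(n_i:=2^{-i}n\) and \(x_i:=2^{i/2}x\), for all \(i\ge0\) with \(n_i\ge1\). The corresponding \(b_i\) satisfies \(b_i^2=b^2+(i\log2)/4\le2^ib^2\), so \(\epsilon\le1/(b_i\sqrt{n_i})\) as required. The lemma follows because \(\sum_in_ix_i<4nx\) and \(\sum_i1/x_i<4/x\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:share}}

\begin{proof}
By enlarging \(C_0\), we may assume \(u\le1/300\). Since \(N_a(t)\ge1\), we may also assume \(n:=ut\ge1\). Put \(x:=1/(40u)\ge e^2\), define \(b\) by \(x=e^{2b^2}\), and let \(\epsilon:=1/(b\sqrt n)\).

Set \(\ell:=t/4\) for the first claim and \(\ell:=t/(4m)\) for the second. In both cases \(\ell\ge t\sqrt u/4\). On the event to be bounded, at least \(t/5\) rounds \(s\le t\) play an action \(a'\ne a\) with \(N_{a'}(s-1)\ge\ell\). For the first claim, the majority action supplies at least \(t/4-1\) such rounds, and \(t\ge300\). For the second, there are at least \(t-ut-m(\ell+1)\ge t(3/4-u-\sqrt u)\) of them, because \(m\le u^{-1/2}\le t\sqrt u\).

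Each such round is either open for \(a\), or has \(\theta_s(a')>\mu_a+\epsilon\ge\mu_{a'}+\epsilon\). One of these two types therefore occurs at least \(t/10=4nx\) times. Since \(N_a(t)\le n\), Lemma~\ref{lem:open} bounds the probability of the first possibility by \(Cu\). By \eqref{eq:high} and Markov's inequality, the second has probability at most
\[
20m\,e^{-\ell\epsilon^2/8}\le\frac{20}u\exp\!\left(-\frac1{32b^2\sqrt u}\right)\le Cu,
\]
where we used \(b^2\le\log(1/u)\).
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\subsection{Intermediate lemma}

\begin{lemma}
\label{lem:plays}
Suppose action \(a^\star\) has mean at least \(\delta\in(0,1]\) above every other action. For each \(t\), with probability at least \(0.95\),
\[
\max_{a\ne a^\star}N_a(t)\le C\delta^{-2}\log(m+t\delta^2).
\]
\end{lemma}

\begin{proof}
Put \(y:=\mu_{a^\star}-\delta/2\), and call a round \(s>m\) \emph{low} if all its indices are at most \(y\). Let \(\ell:=32\delta^{-2}\log(m(m+t\delta^2))\). Apart from its first \(\lceil\ell\rceil\) plays, an action \(a\ne a^\star\) is played only in low rounds, or in rounds with \(N_a(s-1)\ge\ell\) and \(\theta_s(a)>\mu_a+\delta/2\). By \eqref{eq:high}, the expected number of rounds \(s\le t\) of the latter kind, summed over \(a\), is at most \(2mte^{-\ell\delta^2/32}\le2/\delta^2\). With probability at least \(0.99\), there are at most \(200/\delta^2\) of them.

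It remains to count low rounds. Put \(n:=200/\delta^2\). Low rounds are open for \(a^\star\) with \(\epsilon=0\). By Lemma~\ref{lem:open} with \(b\) a large constant, with probability at least \(0.99\) at most \(C/\delta^2\) of them occur while \(a^\star\) has at most \(n\) plays.

Let \(D_k\) refer to \(a^\star\). By \eqref{eq:ville}, with probability at least \(0.99\) we have \(D_k\le k\delta/4\) for all \(k>n\). When \(D_k\le k\delta/4\), the index of \(a^\star\) is at most \(y\) with probability \(q_k\le\tail(\delta\sqrt k/4)\le1/2\). Consider the rounds at count \(k\) in which all other indices are at most \(y\). Each is low with probability \(q_k\), and otherwise is a play of \(a^\star\). The conditional expected number of low rounds at this count is thus at most \(q_k/(1-q_k)\le2\tail(\delta\sqrt k/4)\). By \eqref{eq:gauss}, these bounds sum to at most \(16/\delta^2\). Markov's inequality at level \(0.01\) and a union bound over the four exceptional events complete the proof.
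\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
If the rule stops at \(t_j\), the selected action has share at least \(1-mu_j\ge1/2\). Fix two optimal actions, or the single optimal action if it is unique. If \(\Pi^\star\ne\{\widehat\pi\}\), one of these fixed actions was not selected, and so has share at most \(u_j\). By Theorem~\ref{thm:share}, the error probability is at most \(2C_0\sum_ju_j\le\alpha\).

Now suppose \(\Delta_{\min}\ge2^{-j}\), and apply Lemma~\ref{lem:plays} with \(\delta=2^{1-j}\) and \(t=t_j\). For \(C_1\ge1\), we have \(m+t_j\delta^2\le9C_1/u_j^2\). With probability at least \(0.95\), every suboptimal action therefore satisfies
\[
N_a(t_j)\le C4^j\log(9C_1/u_j^2)\le C_14^j\log(1/u_j)\le u_jt_j .
\]
The middle inequality holds for a large absolute \(C_1\), since \(u_j\le1/4\). On this event \(\tau\le t_j\). Subtracting the error probability \(\alpha\le0.05\) gives \(T_j\le t_j\), which implies the stated bound. If \(m\le1/\alpha\), then \(m\le1/\alpha_j\), and the first term dominates.
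\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}}
\label{app:lower}

For \(\lambda\ge0\), let \(\PP_\lambda\) be the following environment, in the rescaled units. Action 1 always pays \(0\). Action 2 pays i.i.d.\ rewards in \(\{-1,1\}\) with mean \(-g\), where \(g:=\tanh\lambda\). All other actions always pay \(-1\). Actions 1 and 2 are tied under \(\PP_0\).

In this appendix, under every \(\PP_\lambda\), \(D_k\) denotes minus the sum of the first \(k\) rewards of action 2, and \(z_k:=D_k/\sqrt k\). For a scale \(j\ge2\), put
\[
\delta:=2^{1-j}\le\tfrac12,\qquad K:=\lceil200/\delta^2\rceil .
\]
For \(\lambda\in[2\delta,3\delta]\) we have \(g\in[3\delta/2,3\delta]\). Thus \(\pi_1\) is optimal under \(\PP_\lambda\), with \(\Delta_{\min}\ge2^{-j}\) in the original units.

\subsection{Intermediate lemma}

The next lemma limits how quickly the logger can accumulate evidence against action 2.

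\begin{lemma}
\label{lem:speed}
There are absolute constants \(b_0,c_2,C_2>0\) with the following property. Let \(\lambda\in[2\delta,3\delta]\), \(b\ge b_0\), and let \(T\le c_2\delta^{-2}be^{b^2/2}\) be a positive integer. With \(\PP_\lambda\)-probability at least \(0.9\),
\[
\delta\le D_k/k\le4\delta\quad\text{and}\quad z_k\le b+C_2/b
\qquad\text{whenever }K\le k\le N_2(T).
\]
\end{lemma}

\begin{proof}
We take \(b_0\) sufficiently large throughout. Let \(\sigma:=\min\{k\ge K:z_k\ge b\}\), which is almost surely finite. Let \(F\) be the event that
\[
|D_k-kg|\le k\delta/2\ \text{ for all }k\ge K,
\qquad
\max_{0\le i\le K}|D_{\sigma+i}-D_\sigma-ig|\le10\sqrt K .
\]
Apply \eqref{eq:ville} to the centered walk, and Kolmogorov's inequality after the stopping time \(\sigma\). This gives \(\PP_\lambda(F^c)\le2e^{-25}+0.01\).

On \(F\), we have \(\delta\le D_k/k\le4\delta\) for all \(k\ge K\). In particular \(z_K\le4\sqrt{201}<b\), so \(\sigma>K\) and \(z_{\sigma-1}<b\le z_\sigma\). It follows that
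\[
0\le D_\sigma-b\sqrt\sigma\le1,
\qquad
\frac{b^2}{16\delta^2}\le\sigma\le\frac{b^2}{\delta^2}+1 .
\]
For \(\sigma\le k\le\sigma+K\), we then have \(k\le4b^2/\delta^2\) and
\[
|D_k-b\sqrt k|\le1+3\delta K+10\sqrt K+\frac{bK}{2\sqrt\sigma}\le\frac C\delta .
\]
Dividing by \(\sqrt k\ge b/(4\delta)\) gives \(|z_k-b|\le C_2/b\) for an absolute \(C_2\). Also \(z_k<b\) for \(K\le k<\sigma\). It therefore suffices to show that \(\PP_\lambda(F,\ N_2(T)>\sigma+K)\le0.05\).

Call a round \(s>m\) \emph{critical} if \(k=N_2(s-1)\) satisfies
\[
k\le4b^2/\delta^2,\qquad D_k\ge\delta k,\qquad z_k\ge b-C_2/b .
\]
This property is determined by \(\F_{s-1}\). On \(F\cap\{N_2(T)>\sigma+K\}\), action 2 is played in at least \(K\) critical rounds \(s\le T\). We bound the expected number of such plays.

Let \(Y_s:=\max_{a\ne2}\theta_s(a)\). In a critical round, the index of action 1 has mean zero and that of action 2 has negative mean. By conditional independence,
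\[
\PP_\lambda(A_s=1\mid\F_{s-1})\ge\tfrac14\,\PP_\lambda\bigl(\theta_s(a)\le0\ \forall a\ge3\mid\F_{s-1}\bigr).
\]
For \(v>0\), this yields
\[
\PP_\lambda(Y_s\le-v\mid\F_{s-1})\le4\,\tail\bigl(v\sqrt{N_1(s-1)}\bigr)\,\PP_\lambda(A_s=1\mid\F_{s-1}).
\]
Each value of \(N_1(s-1)\) occurs in only one round with \(A_s=1\). Summing over rounds and using \eqref{eq:gauss},
\begin{equation}
\EE_\lambda\,\#\{\text{critical }s:Y_s\le-v\}\le2/v^2 .
\label{eq:rival}
\end{equation}

Put \(\epsilon:=\delta/b^2\). If action 2 is played in a critical round \(s\le T\), one of the following three events occurs.
\begin{enumerate}
\item \(\theta_s(2)>-\epsilon\). Its conditional probability is
\[
\tail(z_k-\epsilon\sqrt k)\le\tail\bigl(b-(C_2+2)/b\bigr)\le Ce^{-b^2/2}/b .
\]
For small enough \(c_2\), the expected number of these rounds is at most \(1/\delta^2\).
\item \(\theta_s(2)>-\delta/2\) and \(Y_s\le-\epsilon\). The first condition has conditional probability at most \(\tail(z_k/2)\le\tail(b/4)\), and is conditionally independent of the second. By \eqref{eq:rival}, the expected number of these rounds is at most \(2b^4\tail(b/4)/\delta^2\le1/\delta^2\).
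\item \(Y_s\le-\delta/2\). By \eqref{eq:rival}, the expected number of these rounds is at most \(8/\delta^2\).
\end{enumerate}
The total is at most \(10/\delta^2\le K/20\). Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let \(E:=\{\tau<\infty,\ \widehat\pi=\pi_1\}\), and on \(E\) let \(N:=N_2(\tau)\). The only consequence of validity that we use is
\begin{equation}
\PP_0(E)\le\alpha .
\label{eq:null}
\end{equation}
For \(j\in\mathcal J\), with \(\delta\) and \(K\) as above, define
\[
E_j:=E\cap\Bigl(\bigl\{\tfrac1{18}\delta^{-2}\le N<K\bigr\}\cup\bigl\{N\ge K,\ \delta\le D_N/N\le4\delta\bigr\}\Bigr),
\qquad
\beta_j:=\PP_0(E_j)+2^{-j}\alpha .
\]
Each outcome lies in at most ten of the events \(E_j\). Hence \(\sum_j\beta_j\le11\alpha\), and clearly \(\beta_j<1\). We will prove that
\begin{equation}
T_j\ge c\,\delta^{-2}\beta_j^{-1}\log(e/\beta_j).
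\label{eq:goal}
\end{equation}
The theorem then follows with \(\alpha_j:=\beta_j/11\). Fix \(j\), and assume \(T_j<\infty\).

\emph{Step 1: stopping after few plays.}
On \(\{\tau<\infty\}\), the likelihood ratio of \(\PP_\lambda\) to \(\PP_0\) at time \(\tau\) is
\[
L_\lambda=\exp(\lambda D_N-N\log\cosh\lambda).
\]
Each play of action 2 contributes a factor whose second moment under \(\PP_0\) is \(1+g^2\le e^{\lambda^2}\). Let \(B\subseteq\{\tau<\infty,N\le n\}\) be determined at time \(\tau\). Optional stopping and Cauchy--Schwarz give
\begin{equation}
\PP_\lambda(B)^2\le e^{n\lambda^2}\PP_0(B).
\label{eq:cs}
\end{equation}
For \(\lambda\in[2\delta,3\delta]\), it follows that \(\PP_\lambda(E,\ N<\delta^{-2}/18)\le(0.05\sqrt e)^{1/2}<0.3\). Consequently
\[
\PP_\lambda(E,\ \tau\le T_j,\ N\ge\delta^{-2}/18)\ge0.6 .
\]
In particular \(T_j\ge\delta^{-2}/18\). This proves \eqref{eq:goal} whenever \(\beta_j\) is at least any given absolute constant, so we now assume that \(\beta_j\) is smaller than a suitable one. Since \(K\lambda^2\le C\), another use of \eqref{eq:cs} gives \(\PP_\lambda(E,\ \delta^{-2}/18\le N<K)\le0.1\). Thus
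\begin{equation}
\PP_\lambda(E,\ \tau\le T_j,\ N\ge K)\ge0.5\qquad\text{for all }\lambda\in[2\delta,3\delta].
\label{eq:power}
\end{equation}

\emph{Step 2: averaging over gaps.}
Enlarge \(b_0\) so that \(b_0\ge1\) and \(b_0^2\ge C_2\). Suppose that \(T_j\le c_2\delta^{-2}be^{b^2/2}\) for some \(b\ge b_0\). Let
\[
B:=E\cap\{N\ge K,\ \delta\le D_N/N\le4\delta,\ z_N\le b+C_2/b\}\subseteq E_j .
\]
By Lemma~\ref{lem:speed} and \eqref{eq:power}, \(\PP_\lambda(B)\ge0.4\) for all \(\lambda\in[2\delta,3\delta]\). On \(B\),
\[
1\le\delta\sqrt N\le z_N\le\min\{4\delta\sqrt N,\,2b\},
\]
so \(N\lambda^4/12\le27b^2\delta^2\). Using \(\log\cosh\lambda\ge\lambda^2/2-\lambda^4/12\) and a Gaussian integral, we obtain on \(B\)
\[
\frac1\delta\int_{2\delta}^{3\delta}L_\lambda\,d\lambda
\le e^{27b^2\delta^2}\,\frac{\sqrt{2\pi}\,e^{z_N^2/2}}{\delta\sqrt N}
\le Ce^{27b^2\delta^2}\,\frac{e^{z_N^2/2}}{z_N}
\le Ce^{27b^2\delta^2}\,\frac{e^{b^2/2}}b .
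\]
The last step uses that \(e^{z^2/2}/z\) is increasing for \(z\ge1\). Integrating over \(B\) under \(\PP_0\) gives, for an absolute \(c_3\in(0,1)\),
\begin{equation}
\beta_j\ge\PP_0(B)\ge c_3\,e^{-27b^2\delta^2}\,b\,e^{-b^2/2}.
\label{eq:spend}
\end{equation}

\emph{Step 3: choosing \(b\).}
Put \(c_4:=\frac12c_3e^{-27\cdot32}\). Since \(\beta_j\) is small, there is \(b\ge b_0\) with \(e^{b^2/2}/b=c_4/\beta_j\). As \(\log b\le b^2/4\) and \(j\in\mathcal J\),
\[
b^2/4\le\log(1/\beta_j)\le\log(1/\alpha)+j\le2\cdot4^j=8/\delta^2 .
\]
So \(b^2\delta^2\le32\), and \eqref{eq:spend} would give \(\beta_j\ge2\beta_j\). The supposition of Step 2 must therefore fail for this \(b\). That is,
\[
T_j>c_2\delta^{-2}be^{b^2/2}=c_2c_4\,\delta^{-2}\,b^2/\beta_j .
\]
Finally, \(b^2\ge2\log(c_4/\beta_j)\ge\log(e/\beta_j)\) for small \(\beta_j\). This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

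\begin{proof}
(a) Apply Theorem~\ref{thm:upper} to the budget supplied by Theorem~\ref{thm:lower}, with \(\alpha_j=0\) outside \(\mathcal J\).

(b) For \(p>2\), apply Theorem~\ref{thm:upper} with \(\alpha_j\) proportional to \(1/(j\log^{p-1}(j+1))\). Conversely, suppose that \(T_j=O(4^jj\log^2j)\). Theorem~\ref{thm:lower} gives \(\alpha_j^{-1}\log(1/\alpha_j)=O(j\log^2j)\). For each \(j\), either \(1/\alpha_j\le j\) or \(\log(1/\alpha_j)\ge\log j\). In both cases \(1/\alpha_j=O(j\log j)\), which contradicts \(\sum_j\alpha_j\le\alpha\).

(c) Under \(\PP_0\), the rule can select \(\pi_1\) only if the CS for \(\pi_1\) or the CS for \(\pi_2\) fails. Hence \eqref{eq:null} holds with \(2\alpha/m\) in place of \(\alpha\), and the proof of Theorem~\ref{thm:lower} gives a budget with \(\sum_j\alpha_j\le2\alpha/m\). Apply Theorem~\ref{thm:upper} to the budget \((m\alpha_j/2)\).
\end{proof}

\section{Proof of Proposition~\ref{prop:general}}
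\label{app:general}

\begin{proof}
We use the original reward scale. Put \(n:=ut\), \(q:=\log(et)\), \(\epsilon:=1/(8\sqrt{nq})\le1/8\), and \(B:=\{N_a(t)\le n\}\). Let \(\PP'\) be the Bernoulli environment obtained by raising the mean of \(a\) by \(\epsilon\). Every other action then has gap at least \(\epsilon\). On \(B\), these actions are played at least \(t/2\) times in total. By Markov's inequality,
\[
\PP'(B)\le\frac{2m\kappa q}{t\epsilon^2}=128\,\kappa m\,uq^2 .
\]
Let \(\Lambda_k\) be the log-likelihood ratio of \(\PP\) to \(\PP'\) for the first \(k\) rewards of \(a\). Under \(\PP\), its increments are independent, lie in \([-4\epsilon,8\epsilon]\), and have mean at most \(10\epsilon^2\le1/n\). Hoeffding's maximal inequality gives
\[
\PP\Bigl(\max_{k\le n}\Lambda_k>3\Bigr)\le\exp\!\left(-\frac{8}{144\,n\epsilon^2}\right)\le e^{-q}\le u .
\]
Changing measure on the complementary event yields \(\PP(B)\le e^3\PP'(B)+u\), as required.
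\end{proof}

\end{document}
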